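# When Is the Greedy Distortion-Ball Code Asymptotically Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito and Matsushima construct a variable-length lossy code by repeatedly taking the distortion ball with the largest uncovered probability. This greedy code is not optimal in general, and known guarantees allow it a constant loss. We ask whether the loss vanishes on long blocks from a finite memoryless source under a per-letter distortion constraint. We prove that it does if the acceptable reproductions of one source letter are the disjoint union of those of two others, and a non-lattice condition holds or the source is the symmetric binary erasure source. For each fixed excess distortion probability in $(0,1)$, every greedy code is then within $o(1)$ bits per block of the minimum Rényi entropy, uniformly over orders in $[0,1]$. The same holds for the normalized cumulant generating function of codeword lengths, uniformly over bounded parameters. Some assumption is necessary: for other memoryless sources and unfavorable tie-breaking, the loss has a positive limit.

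## I. Introduction

Campbell [3] proposed to evaluate a variable-length code by the normalized cumulant generating function of its codeword lengths. Saito and Matsushima [1] studied this criterion in lossy compression with excess distortion probability $\epsilon$. They bounded its fundamental limit by a minimum Rényi entropy $G^{D,\epsilon}_\alpha$.

Their achievability proof uses one greedy code for all values of Campbell's parameter. It invokes a lemma from [2] stating that the greedy output distribution majorizes every feasible one. That lemma is false in general (Section III). Results on set cover bound the loss of the greedy code by a constant.

This paper asks whether the lemma becomes true asymptotically: does the loss, measured in bits *per block*, tend to zero for a memoryless source? We study this question under a per-letter distortion constraint and obtain two results.

1. For the class of sources defined in Section V, the loss vanishes for every tie-breaking rule and each fixed $\epsilon\in(0,1)$. The class allows arbitrarily large finite alphabets and contains every binary erasure source with positive rational probabilities.
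2. For another family of memoryless sources and a suitable tie-breaking rule, the loss has a positive limit. At $\epsilon=0$, this limit can be arbitrarily close to the one-shot worst case.

For example, suppose that equally spaced, equiprobable levels are to be reproduced by adjacent midpoints. Three levels fall under the first result, and four levels under the second.

The setting is given in Section II and earlier work in Section III. Section IV states a non-asymptotic covering bound, and Section V the main results. Sections VI and VII contain the proofs and a discussion.

## II. Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite, and let $X^n$ be i.i.d. with distribution $P$ of full support. We write $\log$ for base 2 and $\ln,\exp$ for base $e$.

The distortion measure is $d_n(x^n,y^n)=n\max_i d(x_i,y_i)$. We assume that
$$\mathcal N(x):=\{y:d(x,y)\le D\}$$
is nonempty for every $x$. A word $y^n$ *covers* $x^n$ if $d_n(x^n,y^n)\le nD$, that is, if $y_i\in\mathcal N(x_i)$ for all $i$.

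**Definition 1** ([1]). A random word $Y^n$ is *feasible* if it fails to cover $X^n$ with probability at most $\epsilon$. Put
$$G^{D,\epsilon}_\alpha(X^n)=\min_{Y^n\text{ feasible}}H_\alpha(Y^n),\qquad nR^*(n,D,\epsilon,t)=\inf\frac1t\log\mathbb E[2^{t\ell}].$$
Here $H_\alpha$ is the Rényi entropy, extended to $\alpha=0,1$ by continuity. The infimum is over binary codes with feasible output, and $\ell$ is the codeword length. Encoders may be stochastic, decoders are deterministic, and no prefix condition is imposed.

Let $U^*(M)$ be the least probability left uncovered by $M$ words. For any feasible $Y^n$ and any set $\mathcal C$ of at most $M$ words,
$$\mathbb P[Y^n\notin\mathcal C]\ge(U^*(M)-\epsilon)_+.\tag{1}$$

**Definition 2** (Greedy code [1]). Choose words one at a time, each covering the largest possible probability not yet covered. Ties are broken arbitrarily. Let $\hat U(M)$ be the probability uncovered after $M$ steps, and let $\hat k$ be the least $M$ with $\hat U(M)\le\epsilon$.

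The encoder sends the index of the first covering word, except on an event of probability $\epsilon$, where it sends index 1. This event consists of everything uncovered after $\hat k$ steps and a random part of the $\hat k$-th cell. Index $i$ is represented by $\lfloor\log i\rfloor$ bits. We denote the output by $\hat Y^n$ and the length by $\hat\ell$.

The index has nonincreasing probabilities, and
$$\mathbb P[\text{index}>M]=(\hat U(M)-\epsilon)_+\qquad(M\ge1).\tag{2}$$

## III. Previous Study

Lemma 4 of [1] would give $H_\alpha(\hat Y^n)=G^{D,\epsilon}_\alpha(X^n)$. For a counterexample, take $n=1$, $\epsilon=0$, $P=(0.2,0.3,0.3,0.2)$, and balls $\{1,2\},\{2,3\},\{3,4\}$. The greedy distribution $(0.6,0.2,0.2)$ does not majorize the feasible distribution $(0.5,0.5)$, and it has larger $H_{1/2}$. The achievability bound of [1, Lemma 1] survives, since its length estimate applies to the sorted output of a minimizer.

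For $\epsilon=0$, computing $G^{D,0}_1$ is the minimum entropy set cover problem [4], where the worst greedy loss is $\log e$ [5]. The analysis of Cardinal and Dumeunier [6, Lemma 1 and Section 4] gives
$$H_\alpha(\hat Y^n)-G^{D,0}_\alpha(X^n)\le\frac{\log(1/\alpha)}{1-\alpha}\qquad(0<\alpha<1).\tag{3}$$
Bansal et al. [7] obtain the corresponding factor $(1+t)^{1+1/t}$ for the $L_t$ norm of the index, $t\ge1$. These bounds do not improve with $n$.

Refined expansions also leave a gap. For fixed-length coding with additive distortion, Tan [9] reduced the $O(\log n)$ remainder of Kostina and Verdú [8] to $\frac12\log n+O(1)$. Our question requires precision $o(1)$.

Our covering bound has two close antecedents. Potapov [10] showed that $2^{n-k}$ vertices meet at most a fraction $1-(1+o(1))/\sqrt{2\pi k}$ of the $k$-faces of a high-dimensional cube, while random vertices meet about $1-1/e$. Hoehner and Kur [11] proved that $1-1/e$ is asymptotically optimal for $e^{o(\sqrt d)}$ congruent antipodal caps of total measure one on the sphere in $\mathbb R^d$.

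## IV. Non-Asymptotic Analysis

In this section, a binary word covers a string over $\{0,1,*\}$ if they agree wherever the string has no star.

**Theorem 1.** Let $Z$ be uniform over the strings with $n_0$ zeros, $n_1$ ones and $n_*$ stars, where $N:=\min\{n_0,n_1,n_*\}\ge2$. Let $\delta>0$, and let $y^1,\dots,y^M$ be binary words with weights in $[n_1+\delta n_*,\,n_1+(1-\delta)n_*]$. Put $c=\sum_i\mathbb P[y^i\text{ covers }Z]$. Then
$$\mathbb P[\text{no }y^i\text{ covers }Z]\ge e^{-c}-C_\delta N^{-1/3}\ln^2N,$$
where $C_\delta$ depends only on $\delta$.

*Proof:* See Section VI-A.

## V. Asymptotic Analysis for a Stationary Memoryless Source

### A. Sources for Which the Loss Vanishes

Let $Q$ minimize $\mathbb E[-\ln Q(\mathcal N(X))]$ over distributions on $\mathcal Y$. The numbers $Q(\mathcal N(x))$ are positive and, by strict convexity, do not depend on the minimizer. We impose two assumptions.

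**(A1)** There are letters $x_0,x_1,x_*$ such that $\mathcal N(x_*)$ is the disjoint union of $\mathcal N(x_0)$ and $\mathcal N(x_1)$.

Put $q_b=Q(\mathcal N(x_b))/Q(\mathcal N(x_*))$ for $b=0,1$, so that $q_0+q_1=1$. If $\mathcal X=\{x_0,x_1,x_*\}$, $\mathcal Y=\{0,1\}$ and $\mathcal N(x_b)=\{b\}$, we have a *binary erasure source* [12].

**(A2)** Either (i) $\ln q_0/\ln q_1$ is irrational, or (ii) the source is a binary erasure source with $P(x_0)=P(x_1)$.

**Remark 1.** For a binary erasure source, $q_b=P(x_b)/(P(x_0)+P(x_1))$. Hence (A2) excludes only countably many values of $q_0$. It excludes no rational value: $q_0$ and $q_1$ then have the same denominator, so $q_0^i=q_1^j$ with $i,j\ge1$ forces $i=j$ and $q_0=1/2$.

Let $\tau$ denote a type, that is, a vector of letter counts. For a finite measure $\mu$ on $\mathcal Y^n$ of total mass $|\mu|$, define
$$A_\mu(\tau)=\sum_{y^n}\mu(y^n)\,\mathbb P[y^n\text{ covers }X^n\mid\tau],\qquad\Psi(m)=\min_{|\mu|=m}\mathbb E[e^{-A_\mu}].$$
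Expectations of functions of $\tau$ are over the type of $X^n$. The function $\Psi$ is nonincreasing. It is the value of a convex program with one variable per reproduction type.

**Theorem 2.** Assume (A1) and (A2), and fix $r>1$ and $\gamma>0$. For all sufficiently large $n$, every greedy code and every integer $M\ge1$ satisfy
$$\Psi(rM)-n^{-\gamma}\le U^*(M)\le\hat U(M)\le\Psi(M/r)+n^{-\gamma}\tag{4}$$
and
$$\hat U(\lfloor rM\rfloor)\le U^*(M)+n^{-\gamma}.\tag{5}$$

*Proof:* See Sections VI-B and VI-C.

By (1) and (2), inequality (5) is an asymptotic form of the majorization lemma. It has the following consequence.

**Theorem 3.** Assume (A1) and (A2), and fix $\epsilon\in(0,1)$ and $t_0<\infty$. For every sequence of greedy codes, as $n\to\infty$,
$$\sup_{0\le\alpha\le1}\left\{H_\alpha(\hat Y^n)-G^{D,\epsilon}_\alpha(X^n)\right\}\to0,\tag{6}$$
$$\sup_{0<t\le t_0}\left\{\frac1t\log\mathbb E[2^{t\hat\ell}]-nR^*(n,D,\epsilon,t)\right\}\to0.\tag{7}$$

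*Proof:* See Section VI-D.

**Remark 2.** The case $\alpha=0$ says that the greedy codebook has minimum size up to a factor $1+o(1)$. Letting $t\downarrow0$ shows that the same code has minimum mean length up to $o(1)$ bits.

### B. Sources for Which the Loss Persists

For $k\ge2$, the *grid source* is uniform on a $k\times k$ grid. Its $k+1$ single-letter distortion balls are the rows and the first column. The case $k=2$ is the four-level source of Section I.

**Theorem 4.** Let $\alpha\in(0,1)$, and let $\epsilon=0$ or $\epsilon=(1-1/k)^l$ for an integer $l\ge2$. For the grid source, there is a tie-breaking rule such that
$$\lim_{n\to\infty}\left\{H_\alpha(\hat Y^n)-G^{D,\epsilon}_\alpha(X^n)\right\}=\frac1{1-\alpha}\log\frac{1-\epsilon^\alpha}{(1-\epsilon)\,k\,[1-(1-1/k)^\alpha]}>0.$$
For $\epsilon=0$, this limit tends to the right side of (3) as $k\to\infty$.

*Proof:* See Section VI-E.

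## VI. Proof of Main Results

### A. Proof of Theorem 1

We reveal the last few zeros of $Z$ and compare with words that drop out independently. A new zero eliminates a group of words exactly where a new one would preserve the whole group. A group that is unusually hard to eliminate is therefore unlikely to have survived the ones. This exclusion of negative dependence is similar in spirit to Talagrand's positivity principle [13].

We may assume that $N$ is large and $c\le\ln N$, since otherwise the bound is trivial. Put
$$L=\lceil(2/\delta)\ln N\rceil,\qquad T=\lfloor N^{2/3}\rfloor,\qquad\vartheta=2N^{-1/3}.$$
Generate $Z$ from the all-star string by placing the ones and then the zeros, one at a time and uniformly. For $0\le j\le L$, let $Z_j$ be the string when $j$ zeros remain to be placed. Let $S_j$ index the words covering $Z_j$.

For a nonempty index set $I$, let $o_I$ be the number of positions where all words of $I$ equal 1, minus $n_1$. If $I\subset S_j$, exactly $o_I$ of the $n_*+j$ stars of $Z_j$ are common ones of $I$. In particular, the next zero eliminates $i\in S_j$ with probability
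$$\omega_{ij}=\frac{o_{\{i\}}}{n_*+j}\in[\delta/2,\,1-\delta].$$
Thus $i\in S_j$ survives to the end with probability $\pi_{ij}=\prod_{l=1}^j(1-\omega_{il})$. Define
$$B_j=\prod_{i\in S_j}(1-\pi_{ij}).$$
Then $B_0$ is the indicator that $Z$ is uncovered. Since $\pi_{iL}\le1/N$ and $\mathbb E\sum_{i\in S_L}\pi_{iL}=c$, Jensen's inequality gives
$$\mathbb E B_L\ge e^{-c/(1-1/N)}\ge e^{-c}-\frac1{N-1}.\tag{8}$$

Fix $j\ge1$, and write $s=n_*+j$. Given $Z_j$, form $\mathcal I\subset S_j$ by including each $i$ independently with probability $\pi_{i,j-1}$. Given also $Z_{j-1}$, the probability that $\mathcal I$ misses $S_{j-1}$ is $B_{j-1}$. With $o_\emptyset=s$, we therefore have
$$\mathbb E B_{j-1}=\mathbb E[o_{\mathcal I}/s],\qquad\mathbb E B_j=\mathbb E\prod_{i\in\mathcal I}\omega_{ij}.$$
Call $I$ *bad* if $o_I/s<\prod_{i\in I}\omega_{ij}-\vartheta$. Then
$$\mathbb E B_j-\mathbb E B_{j-1}\le\vartheta+\mathbb P[\mathcal I\text{ is bad}].\tag{9}$$

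Obtain $Z'$ from $Z_j$ by changing $T$ uniformly chosen ones to stars. Given $Z'$, these positions form a uniform $T$-subset of its $s+T$ stars. A nonempty $I$ can lie in $S_j$ only if $o_I\ge0$ and all its words cover $Z'$. In that case,
$$\mathbb P[I\subset S_j\mid Z']=\prod_{l=1}^T\frac{o_I+l}{s+l}.$$
If $I$ is bad, then $T/s\le\vartheta/2$ gives
$$\frac{o_I+l}{s+l}\le\prod_{i\in I}\omega_{ij}-\frac\vartheta2\le\Big(1-\frac\vartheta2\Big)\prod_{i\in I}\frac{o_{\{i\}}+l}{s+l}.$$
Hence every bad $I$ satisfies
$$\mathbb P[\mathcal I=I\mid Z']\le e^{-\vartheta T/2}\prod_{i\in I}\pi_{i,j-1}\,\mathbb P[i\in S_j\mid Z'].$$
Summing over $I$ gives $\mathbb P[\mathcal I\text{ is bad}\mid Z']\le e^{\Lambda-\vartheta T/2}$, where
$$\Lambda=\sum_i\pi_{i,j-1}\mathbb P[i\in S_j\mid Z'],\qquad\mathbb E\Lambda=\sum_i\frac{\mathbb P[i\in S_0]}{1-\omega_{ij}}\le\frac c\delta.$$
By Markov's inequality,
$$\mathbb P[\mathcal I\text{ is bad}]\le e^{-\vartheta T/4}+\frac{4c}{\delta\vartheta T}=O_\delta(N^{-1/3}\ln N).$$
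Sum (9) over $1\le j\le L$ and use (8). ∎

### B. Lemmas on Types

From now on, $\xi$ denotes a *negligible* quantity, meaning one that is $O(n^{-\gamma})$ for every $\gamma$. It may change from line to line. All error terms are uniform over the codes, measures and sizes under consideration.

Put $\jmath(x)=-\ln Q(\mathcal N(x))$, $\bar\jmath=\mathbb E\jmath(X)$, and $J=\sum_i\jmath(X_i)$. Since $\jmath(x_0)>\jmath(x_*)\ge0$, the mean and variance of $\jmath(X)$ are positive. A word drawn from $Q^n$ covers a given source string with probability $e^{-J}$.

We use the usual reverse change of measure (see [8], [9]). Let
$$W(x|y)=P(x)e^{\jmath(x)}\mathbf 1\{y\in\mathcal N(x)\}.$$
Perturbing $Q$ toward the point mass at $y$ shows that $\sum_xW(x|y)\le1$. Moreover,
$$P^n(x^n)\mathbf 1\{y^n\text{ covers }x^n\}=e^{-J}W^n(x^n|y^n).\tag{10}$$
Thus, for every word $y^n$ and every $h$,
$$\mathbb P[y^n\text{ covers }X^n,\ J\ge h]\le e^{-h}.\tag{11}$$
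Taking $h=3n\bar\jmath/4$ gives
$$U^*(M)\ge1-\xi,\qquad\Psi(M)\ge1-\xi\qquad(M\le e^{n\bar\jmath/2}).\tag{12}$$

Let $\mathcal T$ consist of the types with $\max_x|\tau(x)-nP(x)|\le n^{0.55}$. Its complement has negligible probability. Put $\bar M=\lfloor\exp(n\bar\jmath+n^{0.56})\rfloor$. Taking $\mu$ proportional to $Q^n$ shows that
$$\Psi(\bar M/2)\le\xi.\tag{13}$$

We identify a list of words with its counting measure. We write $P_n(\tau)$ for the probability of the type $\tau$. For $\mathbf k=(k_0,k_1)\in\mathbb Z^2$, let $\tau^{\mathbf k}$ be obtained from $\tau$ by moving $k_b$ counts from $x_*$ to $x_b$, for $b=0,1$.

**Lemma 1.** Assume (A1). Let $|\mu|\le\bar M$ and $\tau\in\mathcal T$.

(a) If $|k_0|+|k_1|\le n^{0.1}$, then
$$P_n(\tau^{\mathbf k})=(1+o(1))P_n(\tau),\qquad A_\mu(\tau^{\mathbf k})=(1+o(1))q_0^{k_0}q_1^{k_1}A_\mu(\tau)+\xi.$$

(b) If $\mu$ is a list of words, the uncovered fraction $u(\tau)$ of the type class satisfies $u(\tau)\ge e^{-A_\mu(\tau)}-\eta_n$, where $\eta_n\to0$.

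*Proof:* We first consider all types within $2n^{0.55}$ of $nP$. When $y^n$ covers $x^n$, let $f$ be the fraction of the $x_*$-positions at which $y_i\in\mathcal N(x_0)$. Call the pair *skewed* if $|f-q_0|>n^{-0.2}$. We claim that
$$\sum_{y^n}\mu(y^n)\,\mathbb P[y^n\text{ covers }X^n\text{ and the pair is skewed}\mid\tau]\le e^{-\sqrt n}.\tag{14}$$

Complete $W$ to a channel by adding a dummy letter. Under $W^n(\cdot|y^n)$, the sum
$$\sum_{i:\,y_i\in\mathcal N(x_0)}\big[P(x_0)\mathbf 1\{X_i=x_*\}-q_0P(x_*)\mathbf 1\{X_i=x_0\}\big]$$
has independent, bounded, centered terms. On covered strings of type $\tau$, it equals $P(x_0)\tau(x_*)(f-q_0)+O(n^{0.55})$. By Hoeffding's inequality, the skewed strings have $W^n$-probability $e^{-\Omega(n^{0.6})}$. Now (14) follows from (10), since $J=n\bar\jmath+O(n^{0.55})$ and $P_n(\tau)\ge e^{-O(n^{0.1})}$.

For (a), take a uniform string of type $\tau$ and change a uniformly chosen $x_*$ to $x_b$. The result is uniform on the new type $\tau'$. A word that covered the old string covers the new one with probability $f$ if $b=0$, and $1-f$ if $b=1$. No other word covers it. Hence
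$$A_\mu(\tau')=(q_b+O(n^{-0.2}))A_\mu(\tau)+O(e^{-\sqrt n}).$$
The multinomial formula gives $P_n(\tau')/P_n(\tau)=1+O(n^{-0.45})$. Applying these relations or their inverses at most $n^{0.1}$ times proves (a).

For (b), condition on the positions and values of all letters other than $x_0,x_1,x_*$. Discard the words that can no longer cover. On the remaining positions, replace each reproduction letter in $\mathcal N(x_b)$ by $b$. The value of $f$ is now determined by the weight of the resulting binary word.

The non-skewed words satisfy the hypothesis of Theorem 1 with $\delta=\min\{q_0,q_1\}/2$. Their parameter $c$ has mean at most $A_\mu(\tau)$. Average the conclusion of Theorem 1 using Jensen's inequality, and account for the skewed words by (14). ∎

Part (a) implies that $\ln A_\nu$ is locally evenly spread, in the following sense.

**Lemma 2.** Assume (A1), and let $|\mu|,|\nu|\le\bar M$. Write
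$$z=A_\nu,\qquad a=A_\mu,\qquad\sigma=\mathbb P[q_0/2\le z\le2e].$$

(a) Uniformly over functions with $0\le F(v)\le\min\{v,1/v\}$ and over $|h|\le\ln^2n$,
$$\mathbb E F(e^hz)\le2\sigma\sum_{l\in\mathbb Z}\ \sup_{[e^l,e^{l+1}]}F+\xi.$$

(b) Suppose that $\ln q_0/\ln q_1$ is irrational. Fix a continuous function $F$ on $[0,\infty)\times[0,\infty]$ that vanishes unless its first argument lies in a compact subset of $(0,\infty)$. Then
$$\mathbb E F(z,a)=\mathbb E[ze^{-z}\Phi(a/z)]+o(\sigma)+\xi,\qquad\Phi(\rho):=\int_0^\infty F(v,\rho v)\frac{dv}v,$$
where types with $z=0$ contribute zero.

*Proof:* For $|\ln v|\le3\ln^2n$, choose $k_0$ with $q_0^{k_0}v\in(q_0,1]$. The injective map $\tau\mapsto\tau^{(k_0,0)}$ and Lemma 1(a) give
$$\mathbb P[v\le z\le ev]\le2\sigma+\xi.\tag{15}$$
Sum this bound over the intervals on which $|\ln(e^hz)|\le\ln^2n$. Outside them, $F(e^hz)$ is negligible. This proves (a).

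For (b), we first show that, uniformly for bounded $h$,
$$\mathbb E F(e^hz,e^ha)=\mathbb E F(z,a)+o(\sigma)+\xi.\tag{16}$$
If $e^h=q_0^{k_0}q_1^{k_1}$ for a fixed $\mathbf k$, substitute $\tau\mapsto\tau^{\mathbf k}$. By Lemma 1(a) and uniform continuity, the integrand changes by $o(1)$. By (15), it is supported on an event of probability $O(\sigma)+\xi$. Such values of $h$ are dense in $\mathbb R$, so a finite net and uniform continuity give (16).

Put $w(v)=ve^{-v}$. Since $\int_{\mathbb R}w(e^hz)\,dh=1$ for $z>0$,
$$\mathbb E F(z,a)=\int_{\mathbb R}\mathbb E[F(z,a)w(e^hz)]\,dh.$$
On the other hand,
$$\mathbb E[w(z)\Phi(a/z)]=\int_{\mathbb R}\mathbb E[F(e^{-h}z,e^{-h}a)w(z)]\,dh.$$
For $|h|\le H$, the two integrands differ by $o(\sigma)+\xi$. This is (16), applied to the equicontinuous family $F(z,a)w(e^hz)$. By (a), the range $|h|>H$ contributes at most $c_H\sigma+\xi$ to either integral, where $c_H\to0$ as $H\to\infty$. This proves (b). ∎

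### C. Proof of Theorem 2

We may assume $r\le2$. By (13) and monotonicity, it suffices to prove (4) for $M\le\bar M$.

**Step 1: The converse.** Let $\mu$ be any list of $M$ words, and put $a=A_\mu$. We have $u\ge0$ and, by the union bound, $u\ge1-a$. Together with Lemma 1(b), this gives
$$u\ge e^{-a}-\min\{\eta_n,a^2,e^{-a}\}\quad\text{on }\mathcal T.$$
Lemma 2(a), with $\nu=\mu$, yields $\mathbb Eu\ge\mathbb Ee^{-a}-o(\sigma)-\xi$. Also, $\mathbb E[e^{-a}-e^{-ra}]$ is at least a positive constant times $\sigma$. Therefore
$$\mathbb Eu\ge\mathbb Ee^{-ra}-\xi\ge\Psi(rM)-\xi.$$

**Step 2: One greedy step.** The converse also says that much probability remains available to the next word. We use this to bound the greedy gain from below.

Let $\nu$ attain $\Psi(m)$, where $0<m\le\bar M$. Put $z=A_\nu$ and $s=\mathbb E[ze^{-z}]$, so that $\sigma=O(s)$. First-order optimality of $\nu$ gives, for every measure $\mu$,
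$$\mathbb E[A_\mu e^{-z}]\le\frac{|\mu|}m\,s.\tag{17}$$
By convexity of the exponential, it follows that
$$\Psi(m')\ge\Psi(m)-\Big(\frac{m'}m-1\Big)s.\tag{18}$$

Now let $\mu$ list the first $M$ greedy words. Put $a=A_\mu$, and let $u$ be the uncovered fraction. Draw a word from $\nu/m$ and permute its coordinates uniformly. It covers each string of type $\tau$ with probability $z(\tau)/m$. The greedy choice is at least as good, so the gain $p=\hat U(M)-\hat U(M+1)$ satisfies, for any $\kappa\in(0,1/2]$,
$$mp\ge\mathbb E[zu]=s+\kappa[\hat U(M)-\Psi(m)]+\mathbb E[(z-\kappa)(u-e^{-z})].\tag{19}$$

For $K>1$, let $\chi$ be continuous and nonincreasing, equal to 1 on $[0,K]$ and to 0 on $[K+1,\infty)$. Define
$$F(z,a)=(z-\kappa)_+\,\chi(z)\,(e^{-a}-e^{-z}).$$
On $\mathcal T$, Lemma 1(b) and $0\le u\le1$ give
$$(z-\kappa)(u-e^{-z})\ge F(z,a)-\kappa z\mathbf 1\{z\le\kappa\}-ze^{-z}\mathbf 1\{z\ge K\}-(K+1)\eta_n\mathbf 1\{\kappa\le z\le K+1\}.$$
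The left side is always at least $-1$ and $F$ is bounded, so types outside $\mathcal T$ cause a negligible error.

Up to negligible terms, Lemma 2(a) bounds the means of the last three terms by $O(\kappa^2s)$, by $\kappa^2s$ if $K=K(\kappa)$ is large, and by $o(s)$, respectively. Hence, for large $n$,
$$mp\ge s+\kappa[\hat U(M)-\Psi(m)]+\mathbb E F(z,a)-C\kappa^2s-\xi,\tag{20}$$
where $C$ depends only on the source.

**Step 3: Case (i) of (A2).** Take $m=M/r$. The function $\Phi$ of Lemma 2(b) is convex and nonincreasing. Under the probability weights $ze^{-z}/s$, the mean of $a/z$ is at most $r$, by (17). Jensen's inequality gives
$$\mathbb E F(z,a)\ge s\Phi(r)-o(s)-\xi,$$
which is also trivially true if $s=0$.

The integrand defining $\Phi(r)$ is nonpositive, so removing $\chi$ can only decrease it. Extending the integral to $(0,\kappa)$ adds at most $\kappa^2/2$. Thus, by Frullani's formula,
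$$\Phi(r)\ge\int_0^\infty(v-\kappa)(e^{-rv}-e^{-v})\frac{dv}v-\frac{\kappa^2}2=\frac1r-1+\kappa\ln r-\frac{\kappa^2}2.$$

Choose $\kappa$ so small that $\ln r\ge(C+1)\kappa$, and put $\Delta_M=\hat U(M)-\Psi(M/r)$. Then (20) becomes
$$p\ge\frac sM+\frac{\kappa\Delta_M-\xi}m.$$
By (18), $\Psi((M+1)/r)\ge\Psi(M/r)-s/M$. Therefore
$$\Delta_{M+1}\le\Big(1-\frac\kappa m\Big)\Delta_M+\frac\xi m.$$
Here $\kappa\le m$, and $\Delta_1\le\xi$ by (12). Induction gives $\Delta_M\le\xi/\kappa$ for all $M\le\bar M$, which is the upper bound in (4).

**Step 4: Case (ii) of (A2).** Let $E$ be the number of unerased letters. Every measure $\mu$ satisfies $\mathbb E[A_\mu\mid E]=|\mu|2^{-E}$. By Jensen's inequality, the uniform measure attains $\Psi$.

Take $m=M$ and $\nu$ uniform, so that $z=M2^{-E}$. Conditional Jensen gives $\mathbb E F(z,a)\ge0$. Write $s_M$ for $s$, and now put $\Delta_M=\hat U(M)-\Psi(M)$. By (18) and (20),
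$$\Delta_{M+1}\le\Big(1-\frac\kappa M\Big)\Delta_M+\frac{C\kappa^2s_M+\xi}M.$$
Iterating from $\Delta_1\le\xi$ gives
$$\Delta_M\le\xi+\sum_{i=1}^{M-1}\frac1i\Big(\frac{i+1}M\Big)^\kappa(C\kappa^2s_i+\xi).$$

The weights in this sum total at most $2/\kappa$. Those with $i<Me^{-\ln^2n}$ have negligible total. For the other indices, Lemma 2(a) gives $s_i\le O(s_M)+\xi$. Thus $\Delta_M\le C'\kappa s_M+\xi$, with $C'$ depending only on the source.

Finally,
$$\Psi(M/r)-\Psi(M)=\mathbb E[e^{-z/r}-e^{-z}]\ge(1-1/r)s_M.$$
Choosing $C'\kappa\le1-1/r$ proves the upper bound in (4).

**Step 5: Proof of (5).** For $M\le e^{n\bar\jmath/2}$, use (12). For larger $M$, apply (4) with $r^{1/3}$ in place of $r$, and note that $\lfloor rM\rfloor\ge r^{2/3}M$. ∎

### D. Proof of Theorem 3

Fix $r=1+\theta\in(1,2)$, and use (5) with $\gamma=5$. We first show that the greedy cells are large enough to absorb the additive error.

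By (11), $\hat U(M)\ge\mathbb P[J\ge\ln(nM)]-1/n$. Random coding gives $U^*(M)\le\mathbb E\exp(-Me^{-J})$. These bounds, (5), and the central limit theorem imply $\ln\hat k=n\bar\jmath+O(\sqrt n)$. By the Berry–Esseen theorem, there is then a constant $b$ such that
$$\mathbb P[\ln(n\hat k)\le J\le\ln(n\hat k)+b]\ge2/\sqrt n.$$

The first $\hat k-1$ words cover at most probability $1/n$ of this event, by (11). A word drawn from $Q^n$ therefore gains at least $e^{-b}/(n^{3/2}\hat k)$ on average. Greedy gains are nonincreasing, so for large $n$ each of the first $\hat k-1$ atoms of $\hat Y^n$ has mass at least
$$\lambda_0:=1/(n^2\hat k).$$

**Rényi entropy.** Let $Y^n$ be feasible, and let $T(M)$ be its mass outside its $M$ largest atoms. Put
$$g(\lambda)=\sum_{y^n}\min\{P_{Y^n}(y^n),\lambda\}=\min_{M\ge0}\{M\lambda+T(M)\}.$$
Define $\hat g$ in the same way for $\hat Y^n$. By (1), (2) and (5),
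$$\hat g(\lambda)\le g(r\lambda)+n^{-5}.$$

For $\lambda\ge\lambda_0$, we have $\hat g(\lambda)\ge(\hat k-1)\lambda_0\ge1/(2n^2)$. Hence $g(r\lambda)\ge(1-2n^{-3})\hat g(\lambda)$. For $\lambda<\lambda_0$, concavity of $g$ gives
$$g(r\lambda)\ge\frac\lambda{\lambda_0}g(r\lambda_0)\ge(1-2n^{-3})(\hat k-1)\lambda,$$
while $\hat g(\lambda)\le\hat k\lambda$. Since $\hat k$ grows exponentially, $g(r\lambda)\ge(1-n^{-2})\hat g(\lambda)$ for all $\lambda>0$. For $\lambda\ge1$, both $g(r\lambda)$ and $\hat g(\lambda)$ equal 1.

For $0<\alpha<1$,
$$S:=\sum_{y^n}P_{Y^n}(y^n)^\alpha=\alpha(1-\alpha)\int_0^\infty g(\lambda)\lambda^{\alpha-2}\,d\lambda,$$
and the range $\lambda\ge1$ contributes exactly $\alpha$. Writing $\hat S$ for the greedy sum, we obtain
$$r^{1-\alpha}S\ge\hat S-n^{-2}(\hat S-\alpha).$$
Moreover,
$$1-\alpha/\hat S\le1-\alpha+\ln\hat S\le(1-\alpha)(1+n\ln|\mathcal Y|).$$
Thus $H_\alpha(\hat Y^n)\le H_\alpha(Y^n)+\log r+O(1/n)$, uniformly in $\alpha$ and $Y^n$. The endpoints $\alpha=0,1$ follow by continuity. Since $\theta$ is arbitrary, (6) follows.

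**Codeword lengths.** Let $\ell$ be the length in any feasible code. Exactly $M=2^j-1$ binary strings are shorter than $j$. The greedy indices in $(M,rM]$ have total probability at most $2\theta\,\mathbb P[\hat\ell=j-1]$, because the index probabilities are nonincreasing. Hence (1), (2) and (5) give
$$\mathbb P[\hat\ell\ge j]-\mathbb P[\ell\ge j]\le2\theta\,\mathbb P[\hat\ell=j-1]+n^{-5}\qquad(j\ge1).$$
The left side is nonpositive for $j>L:=\lfloor\log\hat k\rfloor$. Using
$$\mathbb E2^{t\ell}=1+(2^t-1)\sum_{j\ge1}2^{t(j-1)}\mathbb P[\ell\ge j],$$
we get
$$\mathbb E2^{t\hat\ell}-\mathbb E2^{t\ell}\le(2^t-1)\big[2\theta\,\mathbb E2^{t\hat\ell}+Ln^{-5}2^{t(L-1)}\big].$$

Now $L=O(n)$ and $\mathbb P[\hat\ell=L-1]\ge2^{L-1}\lambda_0\ge1/(4n^2)$. For large $n$ and all $t>0$, it follows that
$$\mathbb E2^{t\ell}\ge[1-3\theta(2^t-1)]\,\mathbb E2^{t\hat\ell}.$$
For small $\theta$, the difference in (7) is therefore $O(\theta)$ uniformly on $(0,t_0]$. This proves (7). ∎

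### E. Proof of Theorem 4

Let $\mathcal X'$ be the grid without its first column. Suppose that the uncovered set is $(\mathcal X')^j\times\mathcal X^{n-j}$, as it is initially with $j=0$. Then no word can gain more than $k^{-n}(1-1/k)^j$.

If $j<n$, consider the $k^{n-1}$ words that use the column in position $j+1$ and rows elsewhere. Their balls are disjoint, and each attains this gain. The greedy code may therefore select them consecutively, which increases $j$ by one. At $j=n$, it finishes with the $k^n$ words that use only rows.

Suppose that $\epsilon=(1-1/k)^l$. Then the code stops after $l$ stages. Adding $\epsilon$ to the first atom changes $\sum P_{\hat Y^n}^\alpha$ by at most 1, so
$$k^{-n(1-\alpha)}\sum_{y^n}P_{\hat Y^n}(y^n)^\alpha\to\frac1k\sum_{j=0}^{l-1}(1-1/k)^{j\alpha}=\frac{1-\epsilon^\alpha}{k[1-(1-1/k)^\alpha]}.\tag{21}$$
For $\epsilon=0$, the same holds with $l=\infty$, since the last stage contributes $(1-1/k)^{n\alpha}\to0$.

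Every ball has probability $k^{-n}$, and the balls that use only rows partition $\mathcal X^n$. The code built from this partition attains (1) for every $M$, with $\mathcal C$ its first $M$ words. Its output thus majorizes every feasible output, and attains $G^{D,\epsilon}_\alpha(X^n)$ by Schur concavity. For this code, the limit corresponding to (21) is $1-\epsilon$.

Taking the ratio of the two limits gives the stated formula. The ratio exceeds 1 because $1-\epsilon=\frac1k\sum_{j<l}(1-1/k)^j$, $\alpha<1$ and $l\ge2$. Finally, $k[1-(1-1/k)^\alpha]\to\alpha$ as $k\to\infty$. ∎

## VII. Discussion

### A. Why the Two Cases Differ

The grid source admits a perfect tiling, which greedy choices can spoil. Under (A1), Lemma 1(b) shows that no codebook of relevant size covers a typical type class appreciably better than independently permuted words would. The same lemma keeps the greedy gain large, so it serves both the converse and the achievability proof.

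It matters that (A1) splits a set into *two* parts. A random linear code over $\mathbb F_4$ with $m$ generators takes every value on a given set of $m$ positions with probability $\prod_{i=1}^m(1-4^{-i})>0.68>1-1/e$. The corresponding covering bound thus fails for quaternary erasure sources.

### B. Remaining Cases

Theorem 3 does not treat $\epsilon=0$. For $t>0$, exponentially rare types then determine the cost, and the additive error in (5) is too large. We have also not settled the lattice cases excluded by (A2), or additive distortion at interior levels, such as a binary source with Hamming distortion. Finally, Theorem 4 uses unfavorable ties. We do not know whether some memoryless source forces a positive limiting loss under every tie-breaking rule.
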